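# Can Local Learning Become Shift Invariant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local self-supervised learning (local-SSL) trains each layer against a reference signal. The reference comes either from the same layer (lateral prediction) or from the last layer (direct feedback). Existing comparisons of these two choices concern single weight updates. We ask what they eventually learn when the task is invariance to small shifts of white-noise images. We prove that spatially dependent lateral prediction fails irreparably. Once it has trained one narrowing linear layer on non-overlapping $n\times n$ patches, *every* non-constant function of the layer's output has shift error at least $(2\pi^2-o(1))/n^2$. The constant is sharp and is attained by a single first-layer neuron, so further layers add nothing, even if they are non-linear and trained by backpropagation. With direct feedback, the update differs from that of backpropagation by at most the excess loss, and exact invariance is an attractor at every depth. If a locally connected layer is followed by dense layers, direct feedback reaches exact invariance from almost every initialization.

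## 1. Introduction

A small eye movement changes the input of every photoreceptor but leaves the scene unchanged. A classic proposal is that the visual system exploits this fact: local plasticity rewards stable responses, and invariance builds up from one area to the next (Földiák, 1991; Wiskott & Sejnowski, 2002). Local-SSL rules such as CLAPP (Illing et al., 2021) are modern versions of this idea.

Zihan et al. (2026) recently brought CLAPP close to the performance of self-supervised backpropagation (BP) with two changes. *Spatial dependence* lets every position of a feature map predict every other position. *Direct feedback* (DFB) takes the reference from the last layer. In linear networks, they show that spatial dependence can express the BP gradient, and that DFB reduces the gradient error at batch size one. These results do not say where training ends.

We therefore ask two questions. (1) Does invariance accumulate across layers under lateral prediction? (2) Does direct feedback change what is learned? Our contributions are:

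- *A sharp barrier.* Lateral prediction with spatial dependence destroys all shift invariants, linear and non-linear, at the first narrowing layer. This holds for any fixed amount of pooling (Theorem 3.1).
- *Global pooling.* The original CLAPP loss keeps the image mean, but loses a factor of order $n$ on the next slowest linear features (Proposition 3.3).
- *Feedback in deep convnets.* For any data with symmetric cross-covariance, the gradient error of DFB is at most the excess BP loss. Every representable optimum is an attractor (Theorem 3.4).
- *A global separation.* In one and the same architecture, almost every initialization leads DFB to exact invariance and lateral prediction to the barrier (Theorem 3.5).

## 2. State of the Art

**Local-SSL and BP.** The closest results are Theorem 3.3 and Proposition 3.5 of Zihan et al. (2026), summarized above. Wang et al. (2021) observed that greedy losses discard information needed by later layers, and Wu et al. (2026) analyze why Forward-forward underperforms BP. Mansur & Zylberberg (2026) find empirically that width narrows the gap between greedy and end-to-end SSL. Casnici et al. (2026) obtain exact BP gradients in linear networks through direct feedback, but their feedback rule reads the forward weights. The feedback studied here is learned from activity alone.

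**Shift invariance.** Striding causes aliasing (Azulay & Weiss, 2019; Zhang, 2019). Our barrier is caused by the learning rule, since the same architecture admits exactly invariant solutions.

**Renormalization.** The mechanism has a precedent in physics. White & Noack (1992) showed that Wilson's block renormalization fails for a particle in a box, because the states kept in each block vanish at its edges. They also examined other boundary conditions. White (1992) repaired the method by selecting states using the whole system. Stoudenmire (2018) used this density-matrix truncation for layerwise feature learning.

We find that lateral prediction behaves like Wilson's method and DFB like White's. To our knowledge this correspondence is new, as are the sharp bound, its validity for all non-linear readouts, and the convergence results.

## 3. Shift invariance separates lateral prediction from feedback

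**Task.** An image is $x\sim\mathcal N(0,I)$ on the $N\times N$ torus. Let $S_1,S_2$ be the one-pixel shifts, and let $H=\sum_i(2I-S_i-S_i^\top)$ be the Laplacian. The second view $x'$ equals each of the four images $S_i^{\pm1}x$ with probability $\epsilon\in(0,1/16]$, and equals $x$ otherwise. Negative samples are independent images. Thus
$$C:=\mathbb E[xx'^\top]=I-\epsilon H,\qquad \tfrac12I\preceq C\preceq I .$$
The *shift error* of a feature $F$ with $0<\operatorname{Var}F<\infty$ is
$$\mathcal E(F)=\frac{\sum_{i=1}^2\mathbb E\,(F(S_ix)-F(x))^2}{\operatorname{Var}F}.$$
The correlation of $F$ between the two views is $1-\epsilon\mathcal E(F)$. For $F=u^\top x$ we have $\mathcal E=u^\top Hu/\|u\|^2$, which is zero for the image mean.

**Network.** As in the linear convnet of Zihan et al., each layer acts linearly on non-overlapping square patches. Each kernel matrix $W^l$ has orthonormal rows. Kernels are either *tied* across positions in all layers (a convnet) or *untied* in all layers (a locally connected network). A dense layer has a single patch. The first layer has $n\times n$ patches, $m$ channels and output $z^1$.

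**Learning rules.** We use the loss of their Theorem 3.3, averaged over the data:
$$\mathcal L^l=-\mathbb E[(z^l_{\rm pos}-z^l_{\rm neg})^\top B^lc^l]+\lambda\|B^l\|_F^2 .$$
The matrix $B^l$ is always at its optimum. The value of $\lambda$ only rescales time, so we take $\lambda=1/2$. Then
$$B_*^l=\mathbb E[z^l_{\rm pos}c^{l\top}],\qquad \mathcal L^l_*=-\tfrac12\|B^l_*\|_F^2 .$$
The reference $c^l$ is computed from $x'$ and held constant in derivatives (Table 1). All layers learn simultaneously, by
$$\dot W^l=-\frac{\partial\mathcal L^l}{\partial W^l}\,(I-W^{l\top}W^l).\tag{1}$$
The last factor keeps the rows orthonormal, as in Oja's (1989) subspace rule. BP uses (1) with the last-layer loss $\mathbf L$ in every layer.

*Table 1. The three local rules.*

| Rule | Compared activities | Outcome |
|---|---|---|
| Lateral, spatially dependent | $z^l$ and $z'^l$, each pooled over $K\times K$ positions ($K=1$: no pooling) | No invariant of any kind |
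| Lateral, globally pooled | $z^l$ and $z'^l$, each pooled over all positions | Mean kept, other slow linear features lost |
| DFB | $z^l$ and $z'^L$ | BP optimum is an attractor |

### 3.1 Lateral prediction destroys every invariant

Under a lateral rule, the first layer is unaffected by later layers. Its row spaces follow a gradient flow of $\mathcal L^1_*$. We call its kernels *stable* if they form a critical point with positive semidefinite Hessian. The flow converges to stable kernels from almost every initialization (Lemma A.1).

**Theorem 3.1.** *Fix $K\ge1$ and let $n\ge n_0(K)$. Assume $1\le m\le n^2/4$ and $N=GKn$ with an integer $G\ge3$. Let the kernels be tied, or untied with $K=1$. If they are stable for the spatially dependent lateral loss, then every function $F$ of $z^1$ with $0<\operatorname{Var}F<\infty$ satisfies*
$$\mathcal E(F)\ \ge\ \frac{2\pi^2}{n^2}\Big(1-O_K(n^{-1/2})\Big).\tag{2}$$
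*If also $m\ge n^2/8$, a linear combination of the channels at one position has $\mathcal E\le\frac{2\pi^2}{n^2}(1+O(1/n))$. No constant depends on $N$, $m$ or $\epsilon$.*

To see the mechanism, take $K=1$ and $P=W^{1\top}W^1$. The layer maximizes $m-2\epsilon\operatorname{tr}(PH_1)+O(\epsilon^2)$, where $H_1$ is the Laplacian of one patch with zero boundary conditions. Signal that leaves a patch is penalized at order $\epsilon$. Predicting it in the neighboring patch is rewarded only at order $\epsilon^2$. The layer therefore prefers standing waves that vanish at the patch border.

This expansion is not uniform in $n$, and the proof does not use it. We show instead that no traveling wave, of any frequency, can cross a border.

Let $\mathcal V$ be the space of complex images whose restriction to each patch lies in the complexified row space of its kernel. Let $\|\psi\|_\partial$ be the Euclidean norm over the border pixels of all patches.

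**Lemma 3.2.** *Under the assumptions of Theorem 3.1, let $\psi\in\mathcal V$, $|\zeta_1|=|\zeta_2|=1$ and $D^2=\sum_i\|(S_i-\zeta_i)\psi\|^2$. Then $\|\psi\|_\partial\le\gamma_KD$, where $\gamma_K$ depends only on $K$.*

Appendix A.3 proves the lemma.

*Proof of Theorem 3.1.* We first pass from the borders to the whole image. The squared increments of $|\psi|$ in direction $i$ sum to at most $\|(S_i-\zeta_i)\psi\|^2$. Choose a direction in which this is at most $D^2/2$.

On each line of each patch in that direction, write $|\psi|=\ell+d$, where $\ell$ is affine and $d$ vanishes at both ends. The increments of $d$ are those of $|\psi|$ minus their mean. The discrete Dirichlet inequality gives
$$\|d\|\le\frac{\|\nabla d\|}{2\sin\frac{\pi}{2(n-1)}}\le\frac n\pi\,\big\|\nabla|\psi|\big\| .$$
Also, $\|\ell\|^2$ is at most $n$ times the sum of the two squared end values. Summing over lines and using Lemma 3.2,
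$$\|\psi\|\le\Big(\frac{n}{\sqrt2\,\pi}+\gamma_K\sqrt n\Big)D\qquad\text{for all }\psi\in\mathcal V\text{ and all }\zeta_1,\zeta_2.\tag{3}$$

Now let $F$ be any square-integrable function of $z^1$. We use its Wiener chaos expansion (Janson, 1997). It represents $F-\mathbb EF$ by symmetric tensors $F_q\in\mathcal V^{\otimes q}$, $q\ge1$, with
$$\operatorname{Var}F=\sum_q\|F_q\|^2,\qquad \mathbb E(F(S_ix)-F(x))^2=\sum_q\|(S_i^{\otimes q}-I)F_q\|^2 .$$
Expand the last $q-1$ factors in an orthonormal Fourier basis of the full image space. This gives $F_q=\sum_\alpha\psi_\alpha\otimes e_\alpha$, where $\psi_\alpha\in\mathcal V$ and $S_i^{\otimes(q-1)}e_\alpha=\bar\zeta_{i,\alpha}e_\alpha$. Hence
$$\sum_i\|(S_i^{\otimes q}-I)F_q\|^2=\sum_\alpha\sum_i\|(S_i-\zeta_{i,\alpha})\psi_\alpha\|^2 .$$
Applying (3) to each $\psi_\alpha$ and summing over $\alpha$ and $q$ proves (2). Appendix A.4 constructs the feature that attains it. ∎

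*Comments:* (i) The bound covers any network placed above the first layer, however it is trained. After a rotation of the channels, which leaves the loss unchanged, the feature that attains it is a single neuron.

(ii) Consider $2\times2$ layers whose channel counts grow as $4,16,\dots$ up to a power of four $m$, and then stay constant. The square layers do not move under (1). They merge with the first narrowing layer into one layer with $n^2=4m$. The barrier is then $(\pi^2/2-o(1))/m$ at every depth, although zero error is representable with a single channel.

(iii) The effect is already present for small kernels. For $n=3$ and $m=K=1$, equations (5) and (6) below show that the stable kernel tends to $\pm(1,\sqrt2,1)^{\otimes2}/4$ as $\epsilon\to0$. For this kernel, the compression of $S_i$ to $\mathcal V$ has norm $1/\sqrt2+1/4$. The chaos argument then gives $\mathcal E(F)\ge3-2\sqrt2$ for all $F$.

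Global pooling escapes Theorem 3.1 because it treats each patch as periodic. This preserves constants but obstructs slow ramps.

**Proposition 3.3.** *Let $n$ be sufficiently large and $1\le m\le n^2/4$. Let tied kernels be stable for the globally pooled loss. Then the image mean is a linear function of $z^1$. Every non-zero linear function of $z^1$ that is uncorrelated with the mean has*
$$\mathcal E\ge\big(2n^2+12N^2/n\big)^{-1}.$$

Appendix A.5 gives the proof. For $N\ge n^{3/2}$ the bound is at least $n/(14N^2)$. In contrast, with five outputs and at least five channels, every feature of the BP optimum has error at most $4\pi^2/N^2$, as we see next.

### 3.2 Direct feedback is attracted to the BP optimum

Consider a network of any depth whose last layer is dense with $k$ outputs. In this subsection $C$ may be any symmetric cross-covariance.

Write $\mathbf W^l$ for the block-diagonal operator of layer $l$, and set
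$$R_l=\mathbf W^l\cdots\mathbf W^1,\quad U=R_L^\top,\quad Y_l=R_lCU,\quad r_l=(I-\mathbf W^{l\top}\mathbf W^l)Y_{l-1},$$
with $R_0=I$. Let $[\,\cdot\,]$ extract the diagonal blocks of a matrix, and sum them if kernels are tied. By Cauchy–Schwarz, $\|[ab^\top]\|_F\le\|a\|_F\|b\|_F$. Since $(\mathbf W^L\cdots\mathbf W^{l+1})^\top=R_lU$, the updates (1) are
$$g^l_{\rm fb}=[Y_l\,r_l^\top],\qquad g^l_{\rm BP}=[R_lUY_L\,r_l^\top].\tag{4}$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $C$. The excess loss over the best unconstrained map with $k$ orthonormal rows is
$$\Delta=\tfrac12\sum_{i\le k}\sigma_i^2-\tfrac12\|Y_L\|_F^2 .$$

**Theorem 3.4.** *For tied or untied kernels, at all weights and in every layer,*
$$\|g^l_{\rm fb}-g^l_{\rm BP}\|_F\le\Delta .$$
*Suppose the architecture can attain $\Delta=0$. Then there is $\Delta_0>0$, depending on $C$ and the architecture, such that every DFB trajectory starting with $\Delta<\Delta_0$ converges to a global minimizer of the BP loss. Along it, $\|g_{\rm fb}-g_{\rm BP}\|=o(\|g_{\rm BP}\|)$.*

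*Proof.* Put $\Xi=(I-UU^\top)CU$. Then $\|\Xi\|_F^2=\|CU\|_F^2-\|Y_L\|_F^2\le2\Delta$. By (4),
$$g^l_{\rm fb}-g^l_{\rm BP}=[R_l\Xi\,r_l^\top].$$
Since $R_{l-1}U=\mathbf W^{l\top}R_lU$, we also have $r_l=(I-\mathbf W^{l\top}\mathbf W^l)R_{l-1}\Xi$. Therefore
$$\|R_l\Xi\|_F^2+\|r_l\|_F^2=\|R_{l-1}\Xi\|_F^2\le2\Delta .$$
The product of these two norms is thus at most $\Delta$, which is the first claim.

For the second claim, we compare $g_{\rm BP}$ with the full gradient of $\Delta$ on the weight manifold. A tangent vector at $W^l$ has the form $\Omega W^l+X$, with $\Omega$ skew and $XW^{l\top}=0$. Call $X$ its horizontal part. By symmetry of $C$, the horizontal part of $\nabla\Delta$ is $-2g_{\rm BP}$.

The rotation $\Omega W^l$ has the same effect on $U$ as rotating the inputs of layer $l+1$, which is a tangent vector of that layer. In the last layer, a rotation does not change $\Delta$. Passing rotations upward thus replaces any tangent vector by a horizontal one with the same derivative of $\Delta$. The norm grows by at most a constant factor, so $\|\nabla\Delta\|=O(\|g_{\rm BP}\|)$.

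The Łojasiewicz inequality (Appendix A.1) and compactness now give $\kappa,\alpha,\Delta_0>0$ with $\|g_{\rm BP}\|\ge\kappa\Delta^{1-\alpha}$ on $\{\Delta<\Delta_0\}$. On this set,
$$\|g_{\rm fb}-g_{\rm BP}\|\le\sqrt L\,\kappa^{-1}\Delta^\alpha\,\|g_{\rm BP}\| .$$
Shrink $\Delta_0$ so that the prefactor is at most $1/2$. Then
$$\dot\Delta=-2\langle g_{\rm BP},g_{\rm fb}\rangle\le-\|g_{\rm BP}\|^2\le-\kappa^2\Delta^{2-2\alpha},$$
so $\Delta\to0$. Moreover $-\frac d{dt}\Delta^\alpha\ge\frac23\alpha\kappa\|g_{\rm fb}\|$. The trajectory therefore has finite length and converges. ∎

*Comments:* (i) In the shift task, take $k=1,5,9,\dots$ such that the $k$ slowest Fourier modes span a shift-invariant space. Its restriction to a receptive field has dimension at most $k$ and is the same at every position. Tied kernels with at least $k$ channels can retain it layer by layer, so $\Delta=0$ is attainable. The theorem thus covers the optima that both lateral rules miss.

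(ii) Suppose we freeze the reference and optimize the layers from bottom to top. A tied layer then keeps the leading eigenvectors of the sum of $Y_{l-1}Y_{l-1}^\top$ over patches. This is White's density-matrix truncation of $CU$. Untied layers with at least $k$ channels lose nothing, since each block of $Y_{l-1}$ has rank at most $k$. For invertible $C$, each such sweep is then exactly one step of subspace iteration.

### 3.3 Direct feedback reaches invariance from almost every initialization

We return to the shift task and to the simultaneous dynamics (1).

**Theorem 3.5.** *Let $n\ge3$ and $N/n\ge3$. Let the first layer be followed by any positive number of dense layers, ending in one output $u^\top x$. From almost every initialization, under DFB as under BP, $u$ converges. If the first layer is untied, the limit is a constant image, so that $\mathcal E=0$.*

Appendix A.6 gives the proof. For large $n$, $m\le n^2/4$ and $K=1$, Theorem 3.1 applies to this same network. Changing only the source of the reference thus moves the final error from zero to at least $(2\pi^2-o(1))/n^2$.

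## 4. Discussion

Spatial dependence lets the lateral matrix express the BP gradient, but the matrix that minimizes the local loss leads elsewhere. It treats each patch as a closed box, and later layers cannot recover what is lost. A reference from the last layer extends across patch borders and removes this obstruction.

**Limitations.** The barrier assumes white Gaussian images, a linear score loss, an optimal $B^l$, and a linear first layer without overlap. Our constant $\gamma_K$ is very large, so (2) should be read asymptotically. For deep tied networks we prove attraction to the optimum, not global convergence. We report no simulations.

The benchmark networks of Zihan et al. use ReLUs and overlapping kernels, so their gains from spatial dependence do not contradict Theorem 3.1. Their two largest gains from DFB occur on the two datasets with the highest resolution. This is compatible with our mechanism but does not test it.

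**Biological interpretation.** Theorem 3.5 needs no weight sharing, although the projection in (1) is local to a layer and not to a synapse. The results suggest a specific role for top-down input to apical dendrites. Without it, receptive fields may adapt well to their own patch and still fail to combine into larger invariant ones.

## A. Proofs

### A.1 Convergence of gradient-like flows

We use two standard facts.

- *Łojasiewicz inequality* (see Absil et al., 2005). Near any point $w_0$, an analytic function $\theta$ satisfies $\|\nabla\theta\|\ge\kappa|\theta-\theta(w_0)|^{1-\alpha}$ for some $\kappa>0$ and $\alpha\in(0,1/2]$.
- *Avoidance of unstable points* (Lee et al., 2019). For a $C^1$ diffeomorphism, consider the fixed points whose differential has an eigenvalue of modulus above one. The set of points whose orbits converge to one of them has measure zero.

**Lemma A.1.** *Let $\theta$ be analytic on a compact analytic Riemannian manifold. Let $\mathcal T$ be a smooth field of linear maps with $\langle\mathcal Ta,a\rangle\ge\kappa\|a\|^2$ for some $\kappa>0$. Then every solution of $\dot w=\mathcal T\nabla\theta$ converges to a critical point. For almost every initial point, the Hessian at the limit is negative semidefinite.*

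*Proof.* The function $\theta$ increases to a limit $\theta_\infty$. Near an accumulation point, the Łojasiewicz inequality bounds $\|\dot w\|$ by a constant times $-\frac d{dt}(\theta_\infty-\theta)^\alpha$. This traps the trajectory and gives it finite length. Its limit is an equilibrium, hence a critical point.

Suppose the Hessian $\mathcal H$ at a critical point has positive eigenvalues, and let $h$ be the smallest of them. Along the linearized flow $\dot a=\mathcal T\mathcal Ha$,
$$\tfrac d{dt}\,a^\top\mathcal Ha\ge2\kappa\|\mathcal Ha\|^2\ge2\kappa h\,a^\top\mathcal Ha .$$
Some solution therefore grows exponentially, so $\mathcal T\mathcal H$ has an eigenvalue with positive real part. Apply the second fact to the time-one map. ∎

### A.2 Structure of stable kernels

**The objective.** Let $\Sigma_i$ shift the patch positions in direction $i$. Let $T_i$ copy the last side of a patch in direction $i$ onto the opposite side, and annihilate all other pixels. Then
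$$H=I\otimes H_1-\sum_i(\Sigma_i\otimes T_i+\Sigma_i^\top\otimes T_i^\top).$$
Define
$$\tau=1-1/K,\qquad H_K=H_1-\tau\sum_i(T_i+T_i^\top),\qquad A=I-\epsilon H_K .$$
The matrix $H_K$ is a convex combination of $H_1$ and the periodic Laplacian $H_\infty$. Hence $0\preceq H_K\preceq8I$ and $\frac12I\preceq A\preceq I$.

Pooling, rescaled to have orthonormal rows, compresses $\Sigma_i$ to $\tau I+K^{-1}\Sigma_i'$. Here $\Sigma_i'$ is the shift of the $G\times G$ pooled grid. Since $G\ge3$, the identity and the four shifts of this grid are Frobenius-orthogonal. For tied kernels, $-\mathcal L^1_*$ is therefore a positive multiple of
$$J(P)=\|PAP\|_F^2+\frac{2\epsilon^2}{K^2}\sum_i\|PT_iP\|_F^2 .$$
Global pooling gives the same formula with $K=\infty$. The differential is $dJ=2\operatorname{tr}(M\,dP)$, where
$$M=APA+\epsilon^2Z,\qquad Z=K^{-2}\sum_i(T_iPT_i^\top+T_i^\top PT_i).$$
The rows and columns of $Z$ are supported on the border, and $0\preceq Z\preceq2K^{-2}I$.

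For untied kernels with $K=1$, we vary one patch at a time. The same differential holds, with the projectors of the neighboring patches inside $Z$. Only the stated properties of $Z$ are used below.

**First-order condition.** Let $V$ be the range of $P$, let $Q=I-P$, and let $A_V$ be the compression of $A$ to $V$. Criticality means $QMP=0$. Since $QAP=-\epsilon QH_KP$, this reads
$$QH_Kv=\epsilon\,QZA_V^{-1}v\qquad(v\in V).\tag{5}$$

**Second-order condition.** Let $\Lambda$ be the top eigenvalue of the compression of $H_K$ to $V$, with unit eigenvector $v$. Put $a=1-\epsilon\Lambda\ge\frac12$. Rotate $v$ by an angle $t$ toward a unit vector $w\perp V$, and put $X=vw^\top+wv^\top$. The coefficient of $t^2$ in $J$ is
$$2(w^\top Mw-v^\top Mv)+\operatorname{tr}(XAXA)+\frac{2\epsilon^2}{K^2}\sum_i\operatorname{tr}(XT_iXT_i^\top).$$
The last sum is absent for untied kernels. We have
$$w^\top Mw\ge0,\qquad v^\top Mv\le a^2+2\epsilon^2/K^2,\qquad \operatorname{tr}(XAXA)\ge2a\,w^\top Aw .$$
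Moreover,
$$\operatorname{tr}(XT_iXT_i^\top)=2(v^\top T_iv)(w^\top T_iw)+2(v^\top T_iw)(w^\top T_iv)\ge-1,$$
because the norms of a unit vector on two opposite sides have product at most $1/2$.

Stability makes the coefficient non-positive, so $2a(w^\top Aw-a)\le8\epsilon^2/K^2$. Therefore
$$\Lambda\le w^\top H_Kw+8\epsilon/K^2\le w^\top H_Kw+\tfrac12\qquad\text{for all unit }w\perp V.\tag{6}$$

**Eigenvalue counts.** Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of $H_K$. The matrix $H_K-H_\infty$ has rank at most $4n$. The eigenvalues of $H_\infty$ are $\sum_i(2-2\cos\omega_i)$, with $\omega$ on a uniform grid in $[-\pi,\pi)^2$.

With $t=|\omega|^2$, Taylor's formula bounds this value by $t-t^2/24+t^3/360$, which is below $3$ for $t\le3.3$. That disc covers a fraction $3.3/(4\pi)>1/4$ of the square. Conversely, a value below $1$ requires both $|\omega_i|<\pi/3$, which is a fraction $1/9$.

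For large $n$ we conclude that $\mu_{m+1}\le3$ if $m\le n^2/4$, and $\mu_m\ge1$ if $m\ge n^2/8$. By the min-max principle, $\Lambda\ge\mu_m$, and some unit $w\perp V$ has $w^\top H_Kw\le\mu_{m+1}$. So (6) gives
$$\Lambda\le\tfrac72,\qquad\text{and}\qquad QH_KQ\succeq\tfrac12Q\ \text{ if }m\ge n^2/8.\tag{7}$$

### A.3 Proof of Lemma 3.2

Choose an integer $j\ge1$ with $15(15/16)^j\le1/(8K)$, and assume $n\ge34(j+1)$. Let $\Gamma$ be the set of border pixels at lattice distance more than $j$ from every corner of their patch. Write $\|\cdot\|_\Gamma$ for the norm over $\Gamma$ and $\|\cdot\|_{\rm int}$ for the norm over non-border pixels.

**Step 1: a vector of $V$ cannot concentrate on $\Gamma$.** By (5), the operator
$$\tilde Hv=H_Kv-\epsilon ZA_V^{-1}v$$
maps $V$ into $V$. On $V$,
$$A_V^{-1/2}\tilde HA_V^{1/2}=PH_KP-\epsilon A_V^{-1/2}PZPA_V^{-1/2}.$$
This matrix is symmetric, and by (7) its spectrum lies in $[-\frac14,\frac72]$. Let $t_j$ be the monic Chebyshev polynomial of degree $j$ for this interval. Its maximum modulus there is $2(15/16)^j$. Since $A_V^{1/2}$ has condition number at most $\sqrt2$,
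$$\|t_j(\tilde H)\|\le3(15/16)^j .$$
The roots of $t_j$ lie in the interval, so we also have $\|t_j(H_1)\|\le9^j$.

For $v\in V$, the vector $\tilde Hv-H_1v$ is supported on the border. By induction, $\tilde H^iv-H_1^iv$ is supported at distance less than $i$ from the border. Thus $t_j(\tilde H)v$ and $t_j(H_1)v$ agree at distance $j$.

For $y\in\Gamma$, let $y'$ be the pixel $j$ steps inward. Then $y$ is the only border pixel within distance $j$ of $y'$, and the shortest path between them is unique. The border part of $v$ therefore contributes exactly $(-1)^jv(y)$ to $(t_j(H_1)v)(y')$. The map $y\mapsto y'$ is injective, so
$$\|v\|_\Gamma\le3(15/16)^j\|v\|+9^j\|v\|_{\rm int}.\tag{8}$$
This also holds for complex vectors. Summing over patches extends it to $\mathcal V$.

**Step 2: a traveling wave produces a vector concentrated on the border.** From now on, patch operators act on every patch. Put
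$$s=\|\psi\|_\partial,\qquad \mu=\sum_i(2-\zeta_i-\bar\zeta_i)\in[0,8].$$
Write $H_K\psi=\mu\psi+\rho+\beta$, where $\rho=(H-\mu)\psi$ and
$$\beta=\sum_i\big((\Sigma_i-\tau I)\otimes T_i+(\Sigma_i^\top-\tau I)\otimes T_i^\top\big)\psi .$$
Then $\|\rho\|\le3D$. The vector $\beta$ is supported on the borders, and $\|\beta\|\le4s$.

Only one of the four terms of $\beta$ acts at a given pixel of $\Gamma$, and it reads the opposite pixel, which is also in $\Gamma$. The singular values of $\Sigma_i-\tau I$ are at least $1-\tau=1/K$. Hence $\|\beta\|_\Gamma\ge\|\psi\|_\Gamma/K$.

Let $\chi=A_V^{-1}\psi$. From $A_V\psi=(1-\epsilon\mu)\psi-\epsilon P(\rho+\beta)$ we get
$$(1-\epsilon\mu)\chi=\psi+\epsilon A_V^{-1}P(\rho+\beta).$$
So $\|\chi\|_\partial\le2\big(s+\frac18(4s+3D)\big)\le3s+D$, and $\|\epsilon Z\chi\|\le(3s+D)/(8K)$.

The vector $g=(\tilde H-\mu)\psi=\rho+\beta-\epsilon Z\chi$ lies in $\mathcal V$. It satisfies
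$$\|g\|\le5s+4D,\qquad\|g\|_{\rm int}\le3D,\qquad\|g\|_\Gamma\ge\tfrac1K\big(\|\psi\|_\Gamma-\tfrac38s\big)-4D .$$
Insert these bounds in (8). By the choice of $j$,
$$\|\psi\|_\Gamma\le\tfrac12s+O_K(D).\tag{9}$$

**Step 3: the corners carry little mass.** In each patch, the border outside $\Gamma$ is covered by eight segments of $j+1$ pixels, each starting at a corner. Slide all segments along their sides, away from the corners, by $t(j+1)$ pixels for $t=1,\dots,16$. The resulting sixteen sets are disjoint. On one of them, $\psi$ has norm at most $s/4$.

Each one-pixel slide changes the vector of values of $|\psi|$ by at most $D$ in norm. The norm of $\psi$ on the border outside $\Gamma$ is therefore at most $s/4+16(j+1)D$. Together with (9), this gives $s\le\frac34s+O_K(D)$. ∎

### A.4 The bound of Theorem 3.1 is attained

Let $\phi(y)=\frac2{n+1}\sin\frac{\pi y_1}{n+1}\sin\frac{\pi y_2}{n+1}$. This is a unit eigenvector of $H_1$, with eigenvalue $\mu\le2\pi^2/n^2$. Put $\delta=n^{-3/2}$. Then $\|\phi\|_\partial=O(\delta)$, so $H_K\phi=\mu\phi+O(\delta)$.

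Set $v=P\phi$, $w=Q\phi$ and $\chi=A_V^{-1}v$. Projecting the last relation by $P$ gives
$$(1-\epsilon\mu)\chi=v-\epsilon A_V^{-1}PH_Kw+O(\delta).$$
Equation (5) implies $\|PH_KQ\|\le\frac14$. Also $\|v\|_\partial\le\|w\|+O(\delta)$. Hence $\|\chi\|_\partial\le3\|w\|+O(\delta)$.

Projecting by $Q$ instead, and using (5), gives
$$(QH_KQ-\mu)w=-\epsilon QZ\chi+O(\delta).$$
By (7), $(\frac12-\mu)\|w\|\le\frac38\|w\|+O(\delta)$, so $\|w\|=O(\delta)$. Finally,
$$v^\top(H_1-\mu)v=w^\top(H_1-\mu)w=O(n^{-3}).$$
The filter $v$, placed on one patch, thus has $\mathcal E=v^\top H_1v/\|v\|^2\le2\pi^2/n^2+O(n^{-3})$. ∎

### A.5 Proof of Proposition 3.3

For $K=\infty$ we have $Z=0$. By (5) and (6), $V$ is spanned by $m$ lowest eigenvectors of $H_\infty$. It contains the constant vector, which proves the first claim.

Since $\mu_m\le3$, each line of a vector in $V$ uses only frequencies $|\omega|\le2\pi/3$. For large $n$ there are at most $3n/4$ of these. The same holds for the cyclic increments of the line. By Cauchy–Schwarz, no single increment carries more than $3/4$ of their sum of squares. So the squared difference between the two ends of the line is at most three times the sum of its inner squared increments.

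Take a real $u\in\mathcal V$ and a full line of the image, with squared increments summing to $e$. Let $a_p$ be the value at its first pixel in patch $p$. The previous paragraph gives $\sum_p(a_{p+1}-a_p)^2\le6e$. The Poincaré inequalities on the cycle of patches and within each patch give
$$\sum_p(a_p-\bar a)^2\le6(N/n)^2e,\qquad \sum_p\sum_{y\in p}(u(y)-a_p)^2\le n^2e .$$
The squared distance of the line from the constants is therefore at most $(2n^2+12N^2/n)e$.

Let $\Pi_1,\Pi_2$ average along rows and columns. They are commuting orthogonal projections whose product is the global mean. If $u$ has mean zero, then $\|u\|^2\le\sum_i\|u-\Pi_iu\|^2$. Summing the line bound over all rows and columns finishes the proof. ∎

### A.6 Proof of Theorem 3.5

**The dense layers act as one.** This step resembles the collapse of orthogonal networks observed by Ablin (2020). Put $M_l=\mathbf W^l\cdots\mathbf W^2$, $M_1=I$ and $v=M_L^\top$. Then $u=\mathbf W^{1\top}v$ and $\theta:=Y_L=u^\top Cu\in[\frac12,1]$.

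For both rules in (4), the layers above $l$ map the left factor of the update to $\theta$. Hence
$$\dot v=\theta\sum_{l\ge2}(M_{l-1}^\top M_{l-1}-M_l^\top M_l)Y_1=\theta e,\qquad e:=Y_1-\theta v .$$
With $h=[vr_1^\top]$, the pair $(W^1,v)$ obeys a closed system:
$$(\dot W^1,\dot v)=(\theta h,\ \theta e)\ \text{ for BP},\qquad(\dot W^1,\dot v)=(\theta h+[er_1^\top],\ \theta e)\ \text{ for DFB}.$$

**DFB is gradient-like.** Both systems are equivariant under rotations of the channels. They therefore descend to a compact analytic manifold $\mathcal M$. A point of $\mathcal M$ consists of the first-layer row spaces and a unit vector $u$ that lies patchwise in them. Null sets of $\mathcal M$ pull back to null sets of initial weights.

Tangent vectors of $\mathcal M$ correspond to pairs $(X,\xi)$ with $XW^{1\top}=0$ in every patch and $\xi\perp v$. In the metric $\|X\|_F^2+\|\xi\|^2$, we have $\nabla\theta=2(h,e)$. So DFB is the flow of $\frac12\mathcal T\nabla\theta$, where
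$$\mathcal T(X,\xi)=(\theta X+[\xi r_1^\top],\ \theta\xi).$$
Now $r_1=(I-\mathbf W^{1\top}\mathbf W^1)(C-I)u$ has norm at most $\frac12$. Thus
$$\langle\mathcal Ta,a\rangle\ge(\theta-\tfrac14)\|a\|^2\ge\tfrac14\|a\|^2 .$$
For BP, $\mathcal T=\theta I$. By Lemma A.1, both flows converge on $\mathcal M$. For almost every initialization, the limit is a critical point of $\theta$ with negative semidefinite Hessian.

**For untied kernels, every such point is invariant.** Call a patch active if $u$ is non-zero on it. Every nearby unit vector supported on the active patches can be realized by smoothly rotating their row spaces. So $u$ satisfies the first- and second-order conditions for minimizing the Rayleigh quotient of $H$ on the active pixels. It is therefore a minimizer there.

The off-diagonal entries of $H$ are non-positive, so $|u|$ is also a minimizer and hence an eigenvector. If $|u|$ vanished at an active pixel, the eigenvalue equation would make it vanish at the active neighbors, and then on the whole patch. So $u$ is non-zero at every active pixel.

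Suppose some patch is inactive, and choose an inactive patch $p$ adjacent to an active one. Since $n\ge3$, some pixel of $p$ has exactly one neighbor outside $p$, and that neighbor is active. Thus $b:=(Cu)|_p\ne0$. The derivative of $\theta$ with respect to the block $v_p$ is $2W^1_pb$, so criticality gives $W^1_pb=0$.

For a unit vector $a\in\mathbb R^m$, consider the two tangent directions $X_p=ab^\top$ and $\xi_p=a$. The first leaves $\theta$ unchanged, because $v_p=0$. Their mixed second derivative is $2\|b\|^2\ne0$. The Hessian is therefore indefinite, a contradiction.

All patches are thus active, and $u$ minimizes $u^\top Hu$ on the whole torus. Hence $u$ is constant. ∎
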